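# Least Squares Is Quadratically Harder than Exact Solution for the Distributed Sylvester Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much communication a network needs to solve the Sylvester equation $AX+XB=C$ when each agent holds some rows of $A$ and some columns of $B$ and $C$. Consider $m\times m$ equations with polylogarithmic condition number. If the Sylvester operator is invertible, any column of the solution can be computed with $m\,\mathrm{polylog}(m)$ bits per link, with no further assumption on the spectra. In contrast, for every $\delta>0$ and a sufficiently large constant number of agents, estimating one entry of a least squares solution to constant accuracy requires $m^{2-\delta}$ bits. The same bound holds for ridge regularization of a uniquely solvable equation. At inverse polynomial accuracy, two agents and a bounded condition number already force $\Omega(m^2/\log^2m)$ bits. The lower bounds apply to all interactive randomized algorithms.

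## I. Introduction

Distributed solvers are meant for problems whose data are too large to be collected at one node. Their value therefore depends on whether the agents can communicate much less than the data they hold.

Following the work [2] on $AXB=F$, Deng, Zeng and Hong [1] formulated the distributed Sylvester equation. They gave convergent flows for exact, least squares and regularized solutions, and later developments appear in [3], [4]. In all three flows of [1], neighbors exchange full copies of the unknown matrix. For square equations, one such message is comparable in size to the entire input. It is natural to ask whether this is necessary, and whether the three cases differ in an essential way.

For a linear algebraic equation $Ax=b$ with $m$ unknowns, quadratic lower bounds are known when the conditioning is unrestricted [5]. For well-conditioned systems, gradient descent finds exact and least squares solutions alike with near-linear communication, and the lower bounds of [6] for sampling from the solution are linear in $m$. For the Sylvester equation, structured solvers such as [7]–[9] assume a geometric separation of the spectra. Kressner and Uschmajew [10] showed that commutativity improves upper bounds on the numerical rank of solutions, but such bounds do not restrict general algorithms. To our knowledge, no communication gap between the three cases of [1] was known.

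The objective of this paper is to prove an almost maximal gap. The contributions are as follows.

- For an invertible Sylvester operator, we give a deterministic algorithm that sends only vectors. Its cost is near-linear in the dimension and polynomial in the condition number and the number of correct digits.
- For least squares, we prove that one entry can cost almost as much as collecting all the data. This holds at constant accuracy, even if $B$ and $C$ are public and $C$ has a single nonzero entry.
- We show that regularization does not remove this cost, and that a ridge penalty can create it in an equation that was cheap to solve.

Several earlier ideas are used. The algorithm combines Varah's separation inequality [11] with an area-integral form of Rosenblum's formula [12], in the spirit of Taylor's functional calculus [13]. The lower bound encodes a circuit with a Feynman–Kitaev clock, as was done for linear systems in [14]. It then uses Gaussian interpolation, following [15], [16], and a net argument of the kind used for generic entanglement [17]. The separations between quantum and classical communication in [16], [18] do not exceed the dimension on which a player's operations act, so here they would give nothing beyond $m$. Lemmas 3 and 5 pass this barrier.

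Section II collects preliminaries and Section III formulates the problem. Section IV treats the exact and least squares cases, and Section V treats regularization. Sections VI and VII give a discussion and conclusions.

## II. Preliminaries

Let $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms, and $\langle\cdot,\cdot\rangle$ the Frobenius inner product. A contraction is a matrix of spectral norm at most one. An isometry is a matrix with orthonormal columns. A standard Gaussian matrix has independent $N(0,1)$ entries. We write $\bar\partial=(\partial_{\mathrm{Re}z}+i\partial_{\mathrm{Im}z})/2$.

**Lemma 1.** The following standard facts hold.

(a) *(Markov's inequality.)* If a matrix polynomial of degree $D$ has norm at most one on a real interval of length $2\ell$, its derivative there has norm at most $D^2/\ell$.

(b) *([19, Cor. 5.35].)* A standard Gaussian $d\times a$ matrix $W$ with $a\le d$ satisfies $\mathbb P(\|W\|>2\sqrt d+t)\le e^{-t^2/2}$.

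(c) If $\xi$ is a standard Gaussian matrix and $R$ is an event of positive probability, then $\|\mathbb E[\xi\mid R]\|_F^2\le2\ln(1/\mathbb P(R))$.

(d) *([20, Thm. 5.17].)* If $G$ is Haar distributed on $SO(d)$, $d\geq3$, and $f$ is $\ell$-Lipschitz in the Frobenius norm, then $\mathbb P(f(G)>\mathbb Ef+t)\le e^{-c_0dt^2/\ell^2}$ for an absolute $c_0>0$.

(e) *(Volumetric nets.)* Let $a\le d$. The $d\times a$ matrices of rank at most $s$ and Frobenius norm at most one have a $1/d$-net of size $e^{O(sd\log d)}$. The $a\times s$ isometries have a $1/d$-net, in spectral norm, of size $e^{O(sa\log d)}$.

(f) *(Price's theorem [21].)* Let $Z\sim N(0,\Sigma(\theta))$ with $\Sigma$ smooth and positive definite. If $F$ is smooth with polynomially bounded derivatives, then $\frac d{d\theta}\mathbb EF(Z)=\frac12\sum_{i,j}\Sigma'_{ij}\,\mathbb E\,\partial_i\partial_jF(Z)$.

(g) *([22].)* Two players need $\Omega(N)$ bits of randomized communication to decide whether their subsets of an $N$-element set are disjoint.

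Part (c) follows from Jensen's inequality applied to $e^{\langle h,\xi\rangle}$ with $h=\mathbb E[\xi\mid R]$.

## III. Problem Formulation

Consider
$$\mathcal S(X):=AX+XB=C,\qquad A\in\mathbb R^{m\times m},\quad B\in\mathbb R^{r\times r}.\tag{1}$$
We use the Left-Row-Right-Column partition of [1]. Each of $n$ agents holds a block of rows of $A$ and a block of columns of $B$ and $C$. The partition is *balanced* if $m=r$ and all blocks have size $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$.

**Assumption 1.** The communication graph is undirected and connected.

**Assumption 2.** We have $\|A\|,\|B\|,\|C\|_F\le1$. Every nonzero singular value of $\mathcal S$ is at least $1/\kappa$, where $\kappa\ge2$ is known.

The least squares solutions minimize $\|\mathcal S(X)-C\|_F$. The one of minimum norm is $X^+=\mathcal S^+(C)$, and $\|X^+\|_F\le\kappa$. The regularized problem is
$$\min_X\ \tfrac12\|\mathcal S(X)-C\|_F^2+\alpha g(X).\tag{2}$$

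An *algorithm* is a communication protocol with shared randomness and unlimited measurable local computation. The random coins and the bits already sent determine who speaks next. Its cost is the worst-case total number of bits. In the *entry problem*, indices $(i,j)$ are public, and one agent must output $X^+_{ij}$ within $\varepsilon\le1/2$ with probability at least $2/3$.

Our lower bounds allow every message to be seen by all agents, so they hold on every graph. For fixed coins, a protocol of cost $c$ partitions the inputs into at most $2^c$ product sets, called *cells*, on which the transcript is constant.

## IV. The Cases of Exact Solution and Least Squares Solution

### A. Exact Solution Case

Suppose that $\mathcal S$ is invertible, and let $X^*$ be the solution of (1).

*1) Integral model.* Let $\nu=(4\kappa)^{-2}$. Let $p$ be the Chebyshev polynomial of degree $D$ for the interval $[\nu,16]$, normalized by $p(0)=1$. Then
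$$|p|\le1\ \text{ on }[0,16],\qquad |p|\le\tau:=2e^{-D/(8\kappa)}\ \text{ on }[\nu,16].$$
Write $p(x)=1-xq(x)$. For $z\in\mathbb C$, put $A_z=zI-A$ and $B_z=zI+B$, and define
$$R_A(z)=A_z^*\,q(A_zA_z^*),\qquad R_B(z)=q(B_z^*B_z)\,B_z^*.$$
We approximate $X^*$ by
$$\hat X=\frac1\pi\int_{|z|\le2}(\bar\partial R_A)\,C\,R_B\ d\mathrm{Area}(z).\tag{3}$$

The integrand is a polynomial of degree at most $4D$ in $(\mathrm{Re}\,z,\mathrm{Im}\,z)$. Take $4D+1$ equally spaced angles and $D+1$ Gauss–Legendre nodes in $|z|^2$. This gives $O(D^2)$ nodes $z_l$, with positive weights $w_l$ of sum $4$, that evaluate (3) exactly.

*2) Distributed algorithm.* Fix a spanning tree. Suppose that a vector is known to all agents. Its product with $A$, $B$, $C$ or a transpose can be made known to all by gathering or summing along the tree and then broadcasting. This takes $O(m+r)$ scalars per link.

> **Algorithm 1** (computing $X^*v$ for a public unit vector $v$).
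> Set $x=0$. For each node $z_l$:
> 1. Compute $y=C\,R_B(z_l)v$ by Horner's rule.
> 2. Compute $y'=(\bar\partial R_A)(z_l)\,y$ by differentiating Horner's rule, using $\bar\partial A_z=0$ and $\bar\partial A_z^*=I$.
> 3. Replace $x$ by $x+w_ly'$.
>
> Output $\mathrm{Re}\,x$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\mathcal S$ be invertible. For a suitable $D=O(\kappa\log(\kappa/\varepsilon))$, the following hold.

(i) Algorithm 1 gives every agent $X^*v$ within $\varepsilon$. It uses $O(m+r)$ working scalars per agent and
$$O\big((m+r)D^3(D+\log(mrn))\big)$$
bits per link.

(ii) If $C$ has rank one and public factors, the same communication gives every agent all of $X^*$, in factored form, within $\varepsilon$ in Frobenius norm.

The proof is in Subsection IV-C.

### B. Least Squares Solution Case

**Theorem 2.** Consider the entry problem under Assumption 2 with a balanced partition.

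(i) For every $\delta\in(0,1)$ there are positive constants $n_0,m_0,K,\varepsilon_0$ with the following property. If $m\ge m_0$, $n_0\le n\le m$, $\kappa\ge10^4$, $\varepsilon\le\varepsilon_0$ and
$$\kappa^{1/3}\ln(1/\varepsilon)\ge K\ln m,\tag{4}$$
then every algorithm has cost at least $m^{2-\delta}$. In particular, this holds for $\varepsilon=\varepsilon_0$ and some $\kappa=O(\log^3m)$.

(ii) There is an absolute constant $K'$ such that, for $2\le n\le m$, $\kappa=10^4$ and $\varepsilon=m^{-K'}$, every algorithm has cost $\Omega(m^2/\log^2m)$.

Both bounds hold even if $B$ and $C$ are public, $C$ has one nonzero entry, and all least squares solutions agree in the requested entry.

**Remark 1.** The bounds are nearly tight. We have $\|q(\mathcal S^*\mathcal S)\mathcal S^*(C)-X^+\|_F\le\kappa\tau$. One agent can evaluate this polynomial after collecting the data to $O(D+\log m)$ bits per entry. This costs $O(m^2(D+\log m))$ bits per link.

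Alternatively, expand the polynomial into $2^{O(D)}$ terms. Each term is a word in $A,A^\top$, times $C$, times a word in $B,B^\top$. An entry then costs $m(\kappa/\varepsilon)^{O(\kappa)}\log m$ bits per link, which is $m^{1+o(1)}$ when $\kappa\log(\kappa/\varepsilon)=o(\log m)$. Thus (4) is necessary up to the dependence on $\kappa$.

### C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $\Phi_A=p(A_zA_z^*)$ and $\Phi_B=p(B_z^*B_z)$. Then
$$A_zR_A=I-\Phi_A,\qquad R_BB_z=I-\Phi_B,\qquad A_z\bar\partial R_A=-\bar\partial\Phi_A.$$
Since $\mathcal S(X)=XB_z-A_zX$ for every $z$,
$$\mathcal S\big((\bar\partial R_A)CR_B\big)=\bar\partial(R_AC+\Phi_ACR_B)-(\bar\partial R_A)C\Phi_B-\Phi_AC\,\bar\partial R_B.$$
Apply Green's formula and use $\frac1{2\pi i}\oint_{|z|=2}A_z^{-1}dz=I$. This gives
$$\begin{aligned}\mathcal S(\hat X)-C={}&\frac1{2\pi i}\oint_{|z|=2}\big(\Phi_ACR_B-A_z^{-1}\Phi_AC\big)\,dz\\&-\frac1\pi\int_{|z|\le2}\big((\bar\partial R_A)C\Phi_B+\Phi_AC\,\bar\partial R_B\big)\,d\mathrm{Area}.\end{aligned}\tag{5}$$

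By Lemma 1(a), $|q|\le D^2/8$ on $[0,16]$. Hence $\|\Phi_A\|\le1$ and $\|R_A\|\le D^2/2$ for $|z|\le3$. Applying Lemma 1(a) again gives $\|\bar\partial R_A\|\le2D^4$ for $|z|\le2$. The same bounds hold for $B$. On the circle, $\sigma_{\min}(A_z)\ge1$ and $\|\Phi_A\|\le\tau$, so the first term of (5) is $O(D^2\tau)$.

For the second term, apply $\mathcal S$ to a rank-one matrix formed from least singular vectors of $A_z$ and $B_z$. This yields Varah's inequality
$$\sigma_{\min}(A_z)+\sigma_{\min}(B_z)\ge1/\kappa .$$
Suppose that $\sigma_{\min}(A_z)\ge1/(2\kappa)$. Then $\|\Phi_A\|\le\tau$ throughout the disc of radius $1/(4\kappa)$ about $z$. Lemma 1(a) gives $\|\bar\partial\Phi_A(z)\|\le16\kappa D^2\tau$, and hence $\|\bar\partial R_A(z)\|\le32\kappa^2D^2\tau$. The integrand at $z$ is therefore $O(\kappa^2D^4\tau)$. The case $\sigma_{\min}(B_z)\ge1/(2\kappa)$ is symmetric. Thus
$$\|\hat X-X^*\|_F=O(\kappa^3D^4\tau)\le\varepsilon/2$$
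for a suitable $D=O(\kappa\log(\kappa/\varepsilon))$.

Algorithm 1 performs $O(D^3)$ matrix-vector products and keeps $O(1)$ vectors. Since $p$ is bounded on $[0,16]$, its coefficients are at most $2^{O(D)}$. All intermediate vectors and all amplification factors for rounding errors are therefore at most $2^{O(D)}$. So $O(D+\log(mrn))$ bits per scalar suffice, which proves (i).

For (ii), write $C=c_1c_2^\top$ and compute the two vectors $(\bar\partial R_A)(z_l)c_1$ and $c_2^\top R_B(z_l)$ at each node. $\square$

The proof of Theorem 2 needs four lemmas. Lemma 2 shows that an entry of a least squares solution can simulate a circuit. Lemmas 3 and 4 construct the circuit, and Lemma 5 shows that its output is hard to estimate.

*1) Encoding a circuit.* Let $N$ and $T$ be even. For $t=1,\dots,T$, let $U_{t,0}$, $U_{t,1}$ and $[F_{t,0},F_{t,1}]$ be orthogonal $N\times N$ matrices, where each $F_{t,b}$ has $N/2$ columns. Define orthogonal maps on $\mathbb R^{N\times N}$ by
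$$\Gamma_t(W)=\begin{cases}\sum_{b=0}^1U_{t,b}\,W\,F_{t,b}F_{t,b}^\top,&t\text{ odd},\\ \sum_{b=0}^1F_{t,b}F_{t,b}^\top\, W\,U_{t,b}^\top,&t\text{ even}.\end{cases}$$
We call $(\Gamma_t)$ a *circuit* of size $N$ and length $T$. Its *amplitude* is
$$\omega=\langle e_1e_1^\top,\ \Gamma_T\cdots\Gamma_1(e_1e_1^\top)\rangle.$$

**Lemma 2.** Let $m\ge3TN$ and $0<\eta\le1$. For each circuit there is an $m\times m$ equation that satisfies Assumption 2 with $\kappa=10^4\eta^{-3}$ and has the following properties.

(a) Every least squares solution has $X_{ij}=\gamma\omega$, where $\gamma\ge e^{-4\eta T}$. The data $\gamma,i,j,C$ depend only on $m,N,T,\eta$, and $C$ has one nonzero entry.

(b) For odd $t$, the matrices $U_{t,b}$ affect only $2N$ rows of $A$, and they do not affect $B$. These sets of rows are disjoint for different $t$.

(c) We have $\|A\|\le31/34$ and $\mathcal S^*(e_ie_j^\top)=(\eta/34)e_ie_j^\top$. Moreover, $\mathcal S$ is similar to a diagonal operator with entries in $(\eta/34)\mathbb Z$, by a map of condition number at most $256/\eta^2$.

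*Proof.* Split $\mathbb R^m$ into a *top* space and a *bottom* space, the latter of dimension $3TN/2$. Let $E_0,\dots,E_{T/2}$ embed $\mathbb R^N$ as disjoint coordinate blocks of the top space. Define isometries
$$\begin{aligned}t=2l+1:&\quad P_{t,b}=(E_l-E_{l+1}U_{t,b})/\sqrt2,&&Q_{t,b}=E_lF_{t,b},\\ t=2l:&\quad P_{t,b}=E_lF_{t,b},&&Q_{t,b}=(E_{l-1}-E_lU_{t,b})/\sqrt2.\end{aligned}$$
Divide the pairs $(t,b)$ into eight classes according to $(t\bmod4,\,b)$. For $h=1,\dots,8$, let $P_h$ and $Q_h$ be the horizontal concatenations over class $h$. They are isometries, because increasing $t$ by four shifts the block indices by two.

Put $P=[P_1,\dots,P_8]$ and $Q=[Q_1,\dots,Q_8]$. Both have $3TN/2$ columns and norm at most $\sqrt8$. Let $\Xi$ be diagonal, with value $h$ on the columns of class $h$, and set
$$A^\top=\frac1{34}\begin{bmatrix}0&P\Xi\\0&\eta\Xi\end{bmatrix},\qquad B=\frac1{34}\begin{bmatrix}\eta I&-Q(\Xi+I)\\0&-\eta\Xi\end{bmatrix}.$$
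(The class sizes in $\Xi$ are those of $P$ in the first formula and those of $Q$ in the second.) Property (b) and the bounds $\|A\|\le31/34$, $\|B\|\le1$ follow directly.

*Conditioning.* The matrices
$$V_P=\begin{bmatrix}I&P\\0&\eta I\end{bmatrix},\qquad V_Q=\begin{bmatrix}I&Q\\0&\eta I\end{bmatrix}$$
have condition numbers at most $16/\eta$. They diagonalize $A^\top$ and $B$, so that
$$\mathcal S^*(V_PZV_Q^\top)=\frac\eta{34}V_P\big(\mathrm{diag}(0,\Xi)\,Z+Z\,\mathrm{diag}(I,-\Xi)\big)V_Q^\top.\tag{6}$$
This proves the similarity statement. It also shows that every nonzero singular value of $\mathcal S$ is at least $\eta^3/(34\cdot256)\geq\eta^3/10^4$.

*Projection onto the range.* Let $\tilde P_h$ and $\tilde Q_h$ be the block columns of $V_P$ and $V_Q$ that belong to class $h$. By (6), $\ker\mathcal S^*$ is the range of
$$\tilde{\mathcal P}(Z_1,\dots,Z_8)=\sum_h\tilde P_hZ_h\tilde Q_h^\top.$$
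The top-top block of this map is $\mathcal P(Z_1,\dots,Z_8)=\sum_hP_hZ_hQ_h^\top$. Since $P_h$ and $Q_h$ are isometries,
$$\tilde{\mathcal P}^*\tilde{\mathcal P}=\mathcal P^*\mathcal P+\lambda I,\qquad\lambda=(1+\eta^2)^2-1.$$
Let $\Pi$ be the orthogonal projection onto $\mathrm{Im}\,\mathcal S=(\ker\mathcal S^*)^\perp$. Take $C=E_0e_1e_1^\top E_0^\top$ in the top-top block. The top-top block of $\Pi C$ is then
$$C-\mathcal P(\mathcal P^*\mathcal P+\lambda I)^{-1}\mathcal P^*C=\lambda(\mathcal L+\lambda I)^{-1}C,\qquad\mathcal L=\mathcal P\mathcal P^*.\tag{7}$$

*Reduction to a path.* Call the block $(\lceil t/2\rceil,\lfloor t/2\rfloor)$ *position $t$*, for $0\le t\le T$. These are the blocks whose row index minus column index lies in $\{0,1\}$.

Let $Y$ be supported on these positions, with blocks $Y_t$. If $t'=t+4l$, then $P_{t,b}^\top YQ_{t',b}$ involves only blocks whose index difference lies in $\{0,1\}-2l$. It therefore vanishes unless $t'=t$, and
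$$\mathcal L(Y)=\sum_{t,b}P_{t,b}P_{t,b}^\top YQ_{t,b}Q_{t,b}^\top.$$
After summing over $b$, step $t$ contributes $\frac12(Y_{t-1}-\Gamma_t^*Y_t)$ to position $t-1$ and $\frac12(Y_t-\Gamma_tY_{t-1})$ to position $t$.

Thus, on matrices with $Y_t=y_t\,\Gamma_t\cdots\Gamma_1(e_1e_1^\top)$, the operator $\mathcal L$ acts on $y$ as half the Laplacian of the path $0,\dots,T$. The matrix (7) has this form, with
$$\sum_ty_t=1,\qquad y_t\propto\cosh\big(\vartheta(T+\tfrac12-t)\big),\qquad\cosh\vartheta=1+\lambda.$$
Since $\vartheta\le\sqrt{2\lambda}\le3\eta$, we obtain $y_T\ge e^{-3\eta T}/(T+1)$.

Let $(i,j)$ be the first entry of position $T$. The formulas for $A$ and $B$ give $\mathcal S^*(e_ie_j^\top)=(\eta/34)e_ie_j^\top$. Every least squares solution satisfies $\mathcal S(X)=\Pi C$, and hence $X_{ij}=(34/\eta)\,y_T\,\omega$. Finally,
$$\gamma=34y_T/\eta\ge e^{-3\eta T}/(\eta T)\ge e^{-4\eta T}.\qquad\square$$

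*2) A short circuit that destroys low rank.* Fix an integer $J\ge2$, and let $\Lambda$ be a large power of two. Asymptotic notation now refers to $\Lambda\to\infty$, with constants that depend on $J$. Put
$$a=\Lambda^{J+1},\qquad L=\Lambda^2,\qquad d=La,\qquad s=\Lambda^{J-1}.$$
Identify $\mathbb R^{d\times a}$ with $\mathbb R^a\otimes\mathbb R^L\otimes\mathbb R^a$. Let $G_t\in SO(d)$ act on the first two factors for odd $t$, and on the last two factors for even $t$. Set $H=G_{2J+1}\cdots G_1$.

**Lemma 3.** For large $\Lambda$, the $G_t$ can be chosen so that
$$|\langle W',H(W)\rangle|\le\Lambda^{-1/3}$$
for all $W,W'\in\mathbb R^{d\times a}$ of rank at most $s$ and Frobenius norm at most one.

*Proof.* Choose the $G_t$ independently from Haar measure. For a tensor $Y$, let $Y^{(t)}$ be the $d\times a$ flattening whose rows correspond to the factors on which $G_t$ acts. Then $(G_tY)^{(t)}=G_tY^{(t)}$.

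We decompose $H(W)$ recursively, starting from the single piece $W$. Before applying $G_t$, split each piece $Y$ according to the singular values of $Y^{(t)}$.

- For $0\le\ell<J$, the part of *level* $\ell$ has the singular values in $(\Lambda^{-(\ell+1)/2},\Lambda^{-\ell/2}]$. Its rank is at most $\Lambda^{\ell+1}$.
- The *remainder* has the singular values that are at most $\Lambda^{-J/2}$. It is never split again.

Each split uses orthogonal projections on the factor that $G_t$ does not touch. There are $O(1)$ pieces in total, and each has Frobenius norm at most one.

*Remainders.* Fix $W$ and $W'$. A remainder $Y$ created at step $t$ depends only on $G_1,\dots,G_{t-1}$. Condition on all matrices except $G_t$. The contribution $\langle W',G_{2J+1}\cdots G_tY\rangle$ is linear in $G_t$, has mean zero, and is $\Lambda^{-J/2}$-Lipschitz. Apply Lemma 1(d) and take a union bound over the first net in Lemma 1(e). With probability $1-o(1)$, all these contributions, for all pairs $W,W'$ in the net, are
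$$O\big(\sqrt{s\Lambda^{-J}\log d}\big)=O\big(\sqrt{(\log d)/\Lambda}\big).$$

*Other pieces.* Each other piece has a history of levels $\ell_1,\dots,\ell_{2J+1}$. Some interior index $t$ satisfies $\ell_t\ge\max(\ell_{t-1},\ell_{t+1})$. Otherwise the history would consist of a strictly decreasing run followed by a strictly increasing run, and its length would be at most $2J$.

Put $\ell=\ell_t$ and $\sigma=\Lambda^{\ell+1}$. Let $Y$ be the piece just after the split at step $t$. Then $\|Y^{(t)}\|\le\Lambda^{-\ell/2}$. Also, $Y^{(t-1)}$ has rank at most $\sigma$, because $G_{t-1}$ and the split at step $t$ both multiply this flattening from the left. Consequently,
$$Y^{(t)}=(Q\otimes I_L)\hat Y,\qquad\|\hat Y\|\le\Lambda^{-\ell/2},\qquad\|\hat Y\|_F\le1,$$
for an $a\times\sigma$ isometry $Q$ on the outer factor touched by $G_t$. The split at step $t+1$ projects this same factor onto at most $\sigma$ dimensions. Later operations do not increase the Frobenius norm. The norm of the final piece is therefore at most
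$$f_{P,Q}(G_t):=\sup_{\hat Y}\big\|(P\otimes I_L)^\top G_t(Q\otimes I_L)\hat Y\big\|_F$$
for some $a\times\sigma$ isometry $P$. The supremum is over all $\hat Y$ that satisfy the two norm bounds.

For fixed $P,Q$, the function $f_{P,Q}$ is $\Lambda^{-\ell/2}$-Lipschitz. It is bounded by the spectral norm of a $\sigma L\times\sigma L$ compression of $G_t$. By Lemma 1(d) and $1/4$-nets of two spheres, this norm has mean $O(\sqrt{\sigma L/d})=O(\Lambda^{-1/2})$.

Moreover, $f_{P,Q}$ is $1$-Lipschitz in each of $P$ and $Q$ for the spectral norm. A union bound over the second net in Lemma 1(e) gives, with probability $1-o(1)$ and for all $t,\ell,P,Q$,
$$f_{P,Q}(G_t)=O\Big(\Lambda^{-1/2}+\sqrt{\Lambda^{-\ell}\sigma a(\log d)/d}\Big)=O\big(\sqrt{(\log d)/\Lambda}\big).$$

Summing over the pieces bounds $|\langle W',H(W)\rangle|$ by $O(\sqrt{(\log d)/\Lambda})$ on the net. Passing from the net to all $W,W'$ adds at most $2/d$. $\square$

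Fix such an $H$. We will use the following consequence. If $u,u'\in\mathbb R^{d\times d}$ have spectral norm at most $4$ and squared Frobenius norm at most $4s/\Lambda$, then
$$\|u'H(uW)\|_F\le32\Lambda^{-1/3}\|W\|_F\quad\text{for all }W.\tag{8}$$
Indeed, truncating $u$ or $u'$ to rank $s$ changes it by at most $2\Lambda^{-1/2}$ in spectral norm. Lemma 3 bounds the term in which both are truncated by $16\Lambda^{-1/3}\|W\|_F$.

Let $\Psi=[I_a;0]\in\mathbb R^{d\times a}$. For contractions $u_1,\dots,u_{k+1}\in\mathbb R^{d\times d}$, define
$$\omega(u)=\frac1a\big\langle\Psi,\ u_{k+1}H(u_k\cdots H(u_2H(u_1\Psi))\cdots)\big\rangle\in[-1,1].\tag{9}$$

**Lemma 4.** For fixed $k$, $\omega(u)$ is the amplitude of a circuit of size $N=2^{k+1}d$ and length $T=\Theta(\log d)$. Each $u_t$ enters only the matrices $U$ of one odd step. The same holds when $d$ is any power of two, $a=d$ and $H$ is the identity.

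*Proof.* Index rows and columns by bit strings. Left and right multiplications by orthogonal matrices are circuit steps. So is the addition modulo two of a row bit to a column bit, or of a column bit to a row bit. Identity steps can be inserted to correct the parity. Three additions exchange a row bit with a column bit.

One left multiplication and $\log_2a$ additions turn $e_1e_1^\top$ into $\Psi/\sqrt a$, padded with zeros. We reverse these steps at the end of the circuit. An odd-numbered $G_t$ is a left multiplication. For an even-numbered $G_t$, move the bits of the middle factor into unused column bits, multiply from the right, and move them back.

Finally, replace each $u_t$ by an orthogonal $2d\times2d$ matrix with upper left block $u_t$, using a separate extra row bit. This bit is touched only once and equals zero at both ends of the circuit. Hence only the block $u_t$ contributes to the amplitude. $\square$

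*3) The communication bound.*

**Lemma 5.** Let $k=12J+42$ and $\mu=5^{-2k-1}$. Suppose that $k+1$ players each hold one contraction $u_t$. Estimating (9) within $\mu/8$ with probability at least $2/3$ requires $\Omega(d^2/\Lambda^5)$ bits.

*Proof.* Repeat the protocol a constant number of times and take the median. Then announce a rounded value $\hat\omega\in[-1,1]$. This gives $\mathbb E|\hat\omega-\omega(u)|\le\mu/2$ for every input. Suppose that the resulting protocol has cost at most
$$c=d^2/\Lambda^5=ds/\Lambda.$$
Note that $c\ge d$. We construct two input distributions that $\omega$ distinguishes and $\hat\omega$ does not.

*Step 1: a Gaussian chain.* Choose a smooth $\chi:\mathbb R^{d\times a}\to[0,1]$ with $\|\nabla\chi\|_F\le1$ that equals one for $\|W\|\le3\sqrt d$ and zero for $\|W\|\ge4\sqrt d$. Put $\phi(W)=\chi(W)W$ and $\rho=1/5$. The Jacobian $\phi'$ has norm at most $1+4d$, and it is the identity for $\|W\|\le3\sqrt d$.

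Let $x_t\in\mathbb R^{d\times d}$ and $\zeta_t\in\mathbb R^{d\times a}$ be independent standard Gaussian matrices. For $\theta\in[-1,1]$, start from $W_0=\theta\sqrt d\,\Psi$. For $t=1,\dots,k$, set
$$Y_t=\frac\rho{\sqrt d}\,x_t\phi(W_{t-1})+\zeta_t\Big(I-\frac{\rho^2}d\phi(W_{t-1})^\top\phi(W_{t-1})\Big)^{1/2},\qquad W_t=H(Y_t).$$
Put $x_{k+1}=W_k$, and write $\mathbb E_\theta$ for expectation under this chain.

Given the past, each of $x_t$ and $Y_t$ is standard Gaussian. Their joint covariance is nonsingular, and only their cross-covariance depends on $W_{t-1}$:
$$\mathrm{Cov}\big((x_t)_{ij},(Y_t)_{i'l}\big)=\delta_{ii'}\,\rho\,\phi(W_{t-1})_{jl}/\sqrt d.\tag{10}$$
In particular, every $W_t$ with $t\ge1$ is standard Gaussian.

Define the multilinear form
$$M(x_1,\dots,x_{k+1})=d^{-k/2}\big\langle x_{k+1},\ H(x_k\cdots H(x_1\sqrt d\,\Psi)\cdots)\big\rangle.$$
Let $e=(e^1,\dots,e^{k+1})$ range over tuples of matrix units, one for each argument. Let $\partial_e$ be the corresponding mixed derivative. Suppose that $F$ is smooth with polynomially bounded derivatives, and that $|\partial_eF|\le d^{O(1)}$. We claim that, uniformly in $\theta$,
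$$\frac d{d\theta}\mathbb E_\theta F(x_1,\dots,x_{k+1})=\rho^k\,\mathbb E_\theta\sum_eM(e)\,\partial_eF+o(1).\tag{11}$$

To prove this, let $F_t(x_1,\dots,x_t,W)$ be the expectation of $F$ when the chain is continued from $W_t=W$. By (10) and Price's theorem, the derivative in $W$ in a direction $\Delta$ satisfies
$$D_WF_{t-1}[\Delta]=\frac\rho{\sqrt d}\sum_{e^t}\mathbb E\Big[D_W\partial_{e^t}F_t\big[H(e^t\,\phi'(W)\Delta)\big]\ \Big|\ W_{t-1}=W\Big].$$
The later transitions depend on $x_t$ only through $W_t$, so $\partial_{e^t}F_t=(\partial_{e^t}F)_t$. We can therefore iterate this identity for $t=1,\dots,k$, beginning with $\Delta=\sqrt d\,\Psi$.

The result is (11) without an error term, but with the Jacobians $\phi'(W_{t-1})$ inserted into $M(e)$. By Lemma 1(b), all of them equal the identity except with probability $ke^{-d/2}$. Removing them changes the result by at most $d^{O(1)}e^{-d/2}$. This proves (11).

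*Step 2: the amplitude detects $\theta$.* Add independent standard Gaussian matrices $\xi_t$, and put $\tilde x_t=x_t+\xi_t$. Give the players
$$u_t=\frac{\tilde x_t}{5\sqrt d}\quad(t\le k),\qquad u_{k+1}=\frac{[\tilde x_{k+1},0]^\top}{5\sqrt d}.$$
A player replaces its matrix by zero if it is not a contraction. By Lemma 1(b), this happens with probability $O(e^{-d/2})$. Otherwise $\omega(u)=M(\tilde x)/(5^{k+1}da)$.

The second moment of $M(\tilde x)$ is $d^{O(1)}$ by Hölder's inequality. Multilinearity gives $\mathbb E_\theta M(\tilde x)=\mathbb E_\theta M(x)$. Hence
$$\mathbb E_\theta\,\omega(u)=\frac{\mathbb E_\theta M(x)}{5^{k+1}da}+o(1).$$
Since $H$ is orthogonal and $\sum_{e^t}\|e^tW\|_F^2=d\|W\|_F^2$ for $t\le k$, we have $\sum_eM(e)^2=da$. Applying (11) to $F=M$ gives
$$\mathbb E_1\omega(u)-\mathbb E_{-1}\omega(u)=2\mu+o(1).\tag{12}$$

*Step 3: the protocol does not detect $\theta$.* Regard $\hat\omega$ as a function of $\tilde x$. Let $F(x)=\mathbb E\,\hat\omega(x+\xi)$, where the expectation is over $\xi$ and the coins. Gaussian integration by parts gives $|\partial_eF|\le1$ and
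$$\sum_eM(e)\,\partial_eF(x)=\mathbb E\big[\hat\omega(x+\xi)M(\xi)\big].\tag{13}$$

Fix $x$ and the coins. The protocol partitions the values of $\xi$ into at most $2^c$ cells $R$. The $\xi_t$ remain independent on each cell, so
$$\mathbb E[M(\xi)\mid R]=M(h_1,\dots,h_{k+1}),\qquad h_t=\mathbb E[\xi_t\mid R].$$
Call $R$ *good* if $\mathbb P(R)\ge4^{-c}$ and $\|h_t\|\le4\sqrt d$ for all $t$.

By convexity, $(\|h_t\|-3\sqrt d)_+\le\mathbb E[(\|\xi_t\|-3\sqrt d)_+\mid R]$. Lemma 1(b) and Markov's inequality for probabilities then show that the cells that are not good have total probability at most $2^{-c}+(k+1)e^{-d/2}$. By Cauchy–Schwarz, their contribution to (13) is $o(1)$.

On a good cell, Lemma 1(c) gives $\|h_t\|_F^2\le4c$. Thus (8) applies to each of the $k/2$ pairs $(h_{2l-1}/\sqrt d,\ h_{2l}/\sqrt d)$. Also, $\|h_{k+1}\|_F\le2d$ and $\|\sqrt d\,\Psi\|_F\le d$. Therefore
$$|M(h_1,\dots,h_{k+1})|\le2d^2\big(32\Lambda^{-1/3}\big)^{k/2}=O(\Lambda^{-1}),$$
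because $d^2=\Lambda^{2J+6}$ and $k/6=2J+7$.

So (13) is $o(1)$ uniformly in $x$. By (11), $\mathbb E_1\hat\omega-\mathbb E_{-1}\hat\omega=o(1)$. On the other hand, (12) and the accuracy of the protocol show that this difference is at least $\mu-o(1)$. This is a contradiction. $\square$

*Proof of Theorem 2.* (i) Choose $J\geq 2$ with $5/(J+3)<\delta$. Take $k$ and $\mu$ from Lemma 5, and put $n_0=k+1$ and $\varepsilon_0=(\mu/8)^2$. Let $\Lambda$ be the largest power of two for which the circuit of Lemma 4 satisfies $3TN\le m$. Then $d=\Omega(m/\log m)$ and $T=\Theta(\log m)$. Apply Lemma 2 with $\eta=(10^4/\kappa)^{1/3}$.

Divide the agents into $k+1$ groups of nearly equal size. Each group holds at least $m/(4(k+1))$ rows, which is at least $2N$ for large $m$. Conjugate $A$ by a public permutation, and permute the rows of $C$ and $X$ accordingly, so that the rows depending on $u_t$ belong to group $t$. Player $t$ can then simulate that group without communication.

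An estimate of $X_{ij}$ within $\varepsilon$ gives an estimate of $\omega(u)$ within $\varepsilon e^{4\eta T}$. For large $K$, condition (4) implies $\ln(1/\varepsilon)\ge8\eta T$, so this error is at most $\sqrt\varepsilon\le\mu/8$. By Lemma 5, the cost is $\Omega(d^{2-5/(J+3)})$. This exceeds $m^{2-\delta}$ for large $m$.

(ii) Use Lemma 4 with $k=1$, $a=d$ and $H$ the identity. For $x,y\in\{0,1\}^{d\times d}$, the contractions $u_1=x/d$ and $u_2=y^\top/d$ give $\omega(u)=\langle x,y\rangle/d^3$. Choose $d=\Theta(m/\log m)$ and $\eta=1$, and divide the agents into two groups as above. Since $\gamma\ge e^{-4T}=m^{-O(1)}$, accuracy $m^{-K'}$ decides whether $\langle x,y\rangle=0$ when $K'$ is large. Lemma 1(g) gives the bound $\Omega(d^2)$. $\square$

## V. Regularization Case

A penalty can make the solution unique, so one might hope that it restores the cost of Theorem 1. The next result rules this out.

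**Theorem 3.** Fix $\delta\in(0,1)$, and take $n_0$ and $\varepsilon_0$ from Theorem 2(i). Let $m$ be large, let $n_0\le n\le m$, and let the partition be balanced. Put $\varepsilon=\varepsilon_0/3$. There is $\kappa=\Theta(\log^3m)$ for which the following hold.

(i) Let $g\ge0$ be continuous and coercive, and put $\bar g=\max\{g(X):\|X\|_F\le\kappa\}$. If $\alpha>0$ and $2\alpha\kappa^2\bar g\le\varepsilon^2$, then estimating an entry of a minimizer of (2) within $\varepsilon$ under Assumption 2 requires $m^{2-\delta}$ bits. This covers the $\ell_1$ norm and the nuclear norm.

(ii) Let $g(X)=\frac12\|X\|_F^2$ and $\alpha=\varepsilon/\kappa^3$. Estimating an entry of the minimizer within $\varepsilon$ requires $m^{2-\delta}$ bits, even if $\mathcal S$ is invertible and satisfies Assumption 2 with parameter $O(\log^{12}m)$. For the same equations, the whole unregularized solution can be computed within $\varepsilon$ with $m\,\mathrm{polylog}(m)$ bits per link.

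*Proof.* Use the equations from the proof of Theorem 2(i), with accuracy $\varepsilon_0$ and the smallest admissible $\kappa$.

(i) Let $X_\alpha$ be a minimizer. Comparing its objective value with that of $X^+$ gives
$$\tfrac12\|\mathcal S(X_\alpha-X^+)\|_F^2\le\alpha\bar g.$$
By Lemma 2(c) and $34/\eta\le\kappa$,
$$|(X_\alpha-X^+)_{ij}|\le\kappa\sqrt{2\alpha\bar g}\le\varepsilon.$$
An estimate of $(X_\alpha)_{ij}$ within $\varepsilon$ therefore gives $X^+_{ij}$ within $\varepsilon_0$.

(ii) The minimizer is $X_\alpha(\mathcal S)=(\mathcal S^*\mathcal S+\alpha I)^{-1}\mathcal S^*(C)$. The singular value decomposition gives
$$\|X_\alpha(\mathcal S)-X^+\|_F\le\alpha\kappa^3=\varepsilon.$$
Let the agents replace $A$ by $A+\beta I$, where $\beta=\alpha\varepsilon$. This needs no communication and keeps $\|A\|\le1$.

The operator $(\mathcal S^*\mathcal S+\alpha I)^{-1}\mathcal S^*$ is a block of the resolvent, at $i\sqrt\alpha$, of the self-adjoint operator $\left[\begin{smallmatrix}0&\mathcal S\\\mathcal S^*&0\end{smallmatrix}\right]$. The resolvent identity gives
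$$\|X_\alpha(\mathcal S+\beta I)-X_\alpha(\mathcal S)\|_F\le\beta/\alpha=\varepsilon.$$
Thus an estimate for the shifted ridge problem gives $X^+_{ij}$ within $3\varepsilon=\varepsilon_0$, and the lower bound follows.

Finally, $\beta\le\eta/68$. By Lemma 2(c), all eigenvalues of $\mathcal S+\beta I$ have modulus at least $\beta$, and
$$\sigma_{\min}(\mathcal S+\beta I)\ge\beta\eta^2/256\ge\varepsilon^2/\kappa^4.$$
Since $C$ is public and has rank one, Theorem 1(ii) applies. $\square$

## VI. Discussions

Table I compares the three cases. It assumes a balanced partition, a fixed number $n\ge n_0(\delta)$ of agents, a small constant accuracy, and suitable polylogarithmic bounds on $\kappa$ and $1/\alpha$.

**Table I. Bits needed for one entry.**

| | Invertible operator | Least squares | Ridge regularization |
|---|---|---|---|
| Sufficient | $m\,\mathrm{polylog}\,m$ | $m^2\,\mathrm{polylog}\,m$ | $m^2\,\mathrm{polylog}\,m$ |
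| Lower bound proved here | – | $m^{2-\delta}$ | $m^{2-\delta}$ |

The upper bound in the last column comes from collecting rounded data and using the perturbation estimate of Section V.

Theorem 2(ii) also limits the message size of iterative methods. Suppose that a least squares iteration converges exponentially for $\kappa=10^4$, with rate and prefactor independent of $m$. It reaches accuracy $m^{-K'}$ in $O(\log m)$ rounds. On some input it must therefore send $\Omega(m^2/\log^3m)$ bits per round on average. For such methods, matrix-sized messages like those in [1] cannot be avoided.

The lower bounds are worst-case statements, and the hard coefficient matrices are nonnormal. Three questions remain open:

- whether Theorem 2(i) holds for two agents;
- which power of $\kappa$ between $1/3$ and $1$ belongs in (4);
- whether some solution of a consistent singular equation can always be approximated with near-linear communication.

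## VII. Conclusions

This paper has separated the three cases of the distributed Sylvester equation by their communication cost. For an invertible, well-conditioned Sylvester operator, any column of the solution can be found with near-linear communication. A single entry of a least squares or regularized solution can require nearly quadratic communication, whatever algorithm the agents use.
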